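# The convergence exponent of pure local greedy approximation for small weights

Claude

*Autonomous unpublished manuscript*

*The pure (unrelaxed) form of Jones's local greedy algorithm is studied in the nonsampling case, for targets in the closed convex hull of a bounded set of ridge functions. As the weight $w$ on distant predictors tends to zero, the best dimension-free convergence exponent of pure local projection pursuit is shown to have exact order $w\sqrt{\log(1/w)}/\log\log(1/w)$. This holds whether the error is measured globally or only in the ball about the point of interest.*

*Key words and phrases.* Greedy approximation, local training, projection pursuit, lower bounds.

## 1. Introduction

Suppose that a regression function $f$ is wanted near the origin of $\mathbf R^d$. Jones [5] proposed building a ridge expansion of $f$ greedily, judging each direction $a$ by the proportion of a weighted squared error that it removes. The weight is 1 on the slab $|a^tx|<\varepsilon$ and $w\in(0,1)$ elsewhere. For a relaxed algorithm, which may shrink the current fit at every step, he proved the rate $O(n^{-1/2})$. With relaxation, then, localization costs only a constant.

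The same paper proposes a pure algorithm, which simply adds a ridge fit of the residual, but gives no rate for it. This is the direct local counterpart of projection pursuit regression (PPR). We show that here localization is paid for in the exponent, and we find the order of the loss. Put

$$\theta(w)=\frac{w\sqrt{\log(1/w)}}{\log\log(1/w)} .$$

Throughout, $c$ and $C$ denote positive absolute constants, and "$w$ is small" means that $w$ lies below an absolute threshold. For small $w$, and for targets in the closed convex hull of ridge functions of norm at most $B$, we prove the following in the nonsampling case.

1. In every dimension and for every predictor distribution, the error after $n$ steps is at most $B(1+w^2n/16)^{-c\theta(w)}$ (Theorem 1).
2. There is an example in the plane, with specially chosen directions and profiles, whose error in the $\varepsilon$ ball is at least $cwB(n+1)^{-C\theta(w)}$ for all $n$ (Theorem 2).
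3. For each $N$, the same lower bound holds for $n\le N$ when all directions and all measurable profiles are allowed and every step is optimized exactly. The predictor density depends on $N$, and the dimension is $N+\lceil 1/w\rceil$ (Theorem 3).

In the last example ordinary PPR has total error at most $BN^{-1/6}$ after $N$ steps. For small fixed $w$, the local algorithm can therefore be worse than the global one by a power of $N$, even inside the ball that it is meant to favor.

## 2. Previous work on pure and weak greedy algorithms

PPR was introduced in [2], and its strong convergence was proved in [3]. For targets in a convex hull, relaxed greedy approximation has exponent $1/2$ [4]. Pure greedy approximation has exponent at least $1/6$ [1]. This was raised to about $0.182$ in [9], a value shown in [6] to be optimal for general dictionaries.

The closest results concern the *weak* greedy algorithm. It may use any unit element of the dictionary whose correlation with the residual is at least $t$ times the largest possible. Temlyakov [11] proved the error bound $B(1+t^2n)^{-t/(4+2t)}$. Livshitz and Temlyakov [7] showed that the exponent is $O(t)$ for some dictionary and some permitted sequence of choices. A recent account is given in [10].

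With exact steps, the pure local algorithm is a weak greedy algorithm with $t=w$. So [11] gives an exponent of about $w/4$, and by [7] this property alone cannot give a better order. Theorem 1 improves that exponent by an unbounded factor. The lower bound of [7] does not apply to the local algorithm, whose choices are dictated by its criterion.

Several ideas are borrowed. Comparing residuals with one at which the greedy gain is small goes back to [3]. Playing the error against the sum of the step lengths comes from [1] and [11]. Lemma 1 uses the level truncation method of Maz'ya [8]. Spreading a residual over more and more coordinates by small rotations is the idea of [7]. The nearly scale-invariant variable in Lemma 5 was suggested by the embezzling states of [12].

## 3. The pure local criterion and the source of the logarithm

Let $P$ be the predictor measure, and let $\|\cdot\|$ and $(\cdot,\cdot)$ refer to $L_2(P)$. For a unit vector $a$, put

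$$\|h\|_a^2=\|hI(|a^tx|<\varepsilon)\|^2+w\|hI(|a^tx|\ge\varepsilon)\|^2 ,$$

so that $\sqrt w\|h\|\le\|h\|_a\le\|h\|$.

Let $\mathbf A$ be a set of unit vectors. Let $\mathbf G$ be the union of a family of linear spaces of Borel functions on $\mathbf R$, each closed under multiplication by the indicator of $(-\varepsilon,\varepsilon)$. A direction $a\in\mathbf A$ and one of these spaces determine an *admissible space* $V$, the closure in $L_2(P)$ of the corresponding square integrable functions $g(a^tx)$. Let $\mathcal F(B)$ be the closed convex hull of the elements of admissible spaces having norm at most $B$.

**EXAMPLE 1.** Take all unit vectors and the single space of all Borel functions. The projection onto $V$ is $E(\,\cdot\mid a^tX)$. The algorithm below is then pure local PPR, the nonsampling form of (RLS) in [5] with $\alpha=\beta=0$.

**EXAMPLE 2.** Let each space be spanned by the restrictions of one translated dilation of a sigmoid to $(-\varepsilon,\varepsilon)$ and to its complement. A step adds one node, with separate output weights on and off the slab.

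The orthogonal projection $\Pi_V$ commutes with multiplication by the slab indicator, so it is also orthogonal for $\|\cdot\|_a$. Minimizing Jones's ratio $\|e-g\|_a/\|e\|_a$ over $V$ and $g\in V$ therefore means taking $g=\Pi_Ve$ and maximizing the *score*

$$\rho(e,V)=\|\Pi_Ve\|_a/\|e\|_a .$$

Set $e_0=f$. Given $e_n\neq0$, let $\rho_n=\sup_V\rho(e_n,V)$, choose $V_n$ with direction $a_n$ such that $\rho(e_n,V_n)\ge\rho_n/2$, and put

$$g_n=\Pi_{V_n}e_n,\qquad e_{n+1}=e_n-g_n .$$

A zero residual stays zero. We call such a sequence a *run*, and call it *exact* if every $V_n$ attains the supremum. Always $\|e_{n+1}\|^2=\|e_n\|^2-\|g_n\|^2$. If $v$ lies in an admissible space with direction $a$, the definitions give

$$|(e_n,v)|\le w^{-1/2}\rho_n\|e_n\|_a\|v\|,\qquad \|g_n\|\ge\tfrac12\rho_n\|e_n\|_{a_n}. \tag{1}$$

Consequently

$$\|g_n\|\,\|v\|\ge\tfrac w2\,|(e_n,v)| . \tag{2}$$

Here is the heuristic behind $\theta(w)$. For the full factor $w$ in (2) to be lost repeatedly, a slab must contain almost none of the error when it is used, and must then fill about as fast as the residual moves. This has to happen on roughly $\log(1/w)$ time scales. A square function inequality shows that each scale needs its own share of the residual's motion, which accounts for $\sqrt{\log(1/w)}$. The denominator appears because the residual can be spread over a power of $\log(1/w)$ times as many coordinates while it moves a fixed distance.

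## 4. The rate of convergence

**LEMMA 1.** *Let $\phi_0,\dots,\phi_{2^j}\ge0$. Let $J$ range over the dyadic blocks $\{i2^r,\dots,(i+1)2^r\}\subset\{0,\dots,2^j\}$, and put $|J|=2^r$. Then*

$$\sum_J\frac{(\max_J\phi-2\min_J\phi)_+^2}{|J|}\le48\sum_l(\phi_{l+1}-\phi_l)^2 .$$

**PROOF.** For $i\in\mathbf Z$, let $\delta_i$ be the length of the band $[2^{i/2},2^{(i+1)/2}]$, and let $\phi^{(i)}$ be $\phi$ truncated to this band. Say that $J$ *crosses* the band if $\phi^{(i)}$ takes both endpoint values on $J$.

Suppose $\max_J\phi>2\min_J\phi$, and choose $i$ with $2^{(i+1)/2}\le\max_J\phi<2^{(i+2)/2}$. Then $J$ crosses band $i$, and its summand is at most $24\delta_i^2/|J|$.

Fix $i$. Every crossing block contains a minimal one, and the minimal ones share no increments. For a minimal block $J_0$, the Cauchy–Schwarz inequality gives

$$\sum_{J\supset J_0}\frac{\delta_i^2}{|J|}\le\frac{2\delta_i^2}{|J_0|}\le2\sum_{l,\,l+1\in J_0}(\phi^{(i)}_{l+1}-\phi^{(i)}_l)^2 .$$

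Sum over $J_0$ and $i$, using $\sum_i|\phi^{(i)}_{l+1}-\phi^{(i)}_l|=|\phi_{l+1}-\phi_l|$. □

Consider a part $e_0,\dots,e_n$ of a run with nonzero steps, $\|e_0\|=1$ and $\|e_n\|\ge1/2$. Put $t_k=(1-\|e_k\|^2)/w$, so that step $k$ has duration $\|g_k\|^2/w$. Let $e(t)$ be the piecewise linear path with $e(t_k)=e_k$, held constant after $t_n$. For a closed interval $J\subset[0,\infty)$ of length $|J|$, define

$$\Delta_J=\sup_{s,t\in J}\|e(s)-e(t)\|,\qquad U_J=\sup_{s,t\in J}\big\|(|e(s)|-2|e(t)|)_+\big\| .$$

**LEMMA 2.** *$\Delta_J^2\le C|J|(\sqrt w+U_J)$.*

**PROOF.** A portion of one step having duration $\tau$ has length at most $\sqrt{w\tau}$. So it is enough to bound the distances between the $e_l$ with $t_l\in J$, and we may assume that $J$ contains a complete step.

Among the complete steps in $J$, choose $p$ with the least $\rho_p$. For any complete step $k$ in $J$, we have $\|e_p\|_{a_k}\le2\|e_k\|_{a_k}+U_J$ and $\|e_k\|_{a_k}\ge\sqrt w/2$. By (1) and $\rho_p\le\rho_k$,

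$$|(e_p,g_k)|\le\frac{2\|g_k\|^2}{\sqrt w}\,\frac{\|e_p\|_{a_k}}{\|e_k\|_{a_k}}\le4(t_{k+1}-t_k)(\sqrt w+U_J).$$

Hence, if $t_l\in J$,

$$\|e_l-e_p\|^2=\|e_l\|^2-\|e_p\|^2-2(e_p,e_l-e_p)\le w|J|+8|J|(\sqrt w+U_J).\qquad\square$$

**LEMMA 3.** *There is an absolute $c_0>0$ with the following property. Let $w$ be small and $\gamma=c_0w\sqrt{\log(1/w)}$. In any run, if $n\ge m$ and $\|e_n\|^2\ge(1-\gamma)\|e_m\|^2$, then $\|e_n-e_m\|\le\frac12\|e_m\|$.*

**PROOF.** We may take $m=0$ and $\|e_0\|=1$. We may also assume the steps are nonzero, since a run is constant after a zero step. Put $T=\gamma/w\ge t_n$. Let $\mathcal D_j$ be the division of $[0,T]$ into $2^j$ equal closed intervals, and set

$$y_j=\frac{2^j}{T^2}\sum_{J\in\mathcal D_j}\Delta_J^2,\qquad u_j^2=\frac{2^j}{T^2}\sum_{J\in\mathcal D_j}U_J^2 .$$

The triangle inequality shows that $y_j$ is nondecreasing. Lemma 2 and Cauchy–Schwarz give

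$$y_j\le C(2^j\sqrt w/T+u_j). \tag{3}$$

We claim that also

$$\sum_{i\le j}u_i^2\le132\,y_j . \tag{4}$$

Let $\phi_l=|e(lT2^{-j})|$. For $J\in\mathcal D_i$ with $i\le j$, let $U_J^*=\|(\max\phi_l-2\min\phi_l)_+\|$, where the extremes are taken pointwise over the grid times in $J$. Moving $s$ and $t$ to neighboring grid times shows that $U_J\le U_J^*+3\max\Delta_{J'}$, the maximum being over the $J'\in\mathcal D_j$ inside $J$. Thus

$$U_J^2\le2(U_J^*)^2+18\sum_{J'\subset J}\Delta_{J'}^2 .$$

Multiply by $2^i/T^2$ and sum over $J$ and $i$. By Lemma 1, applied at each $x$ and integrated, the first terms contribute at most $96y_j$. The second terms contribute at most $36y_j$. This proves (4).

Suppose the lemma fails, so that $y_0>1/(4T^2)$. Let $j^*=\lfloor\frac14\log_2(1/w)\rfloor$. For $j\le j^*$ and small $w$, the first term on the right of (3) is at most $Cw^{1/4}/T\le y_j/2$. Then (3) and (4) give an absolute $C_1$ such that

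$$\sum_{i\le j}y_i^2\le C_1y_j\qquad(j\le j^*).$$

In particular $y_j\le C_1$, and $\ell y_j^2\le C_1y_{j+\ell}$ whenever $j+\ell\le j^*$.

Put $j_0=0$ and $j_{r+1}=j_r+\lceil2C_1/y_{j_r}\rceil$. As long as $j_r\le j^*$, we have $y_{j_r}\ge2^ry_0$, and so

$$j_{r+1}\le\sum_{i\le r}\frac{3C_1}{y_{j_i}}\le\frac{6C_1}{y_0}\le24C_1c_0^2\log(1/w).$$

If $c_0$ is small enough, the right side is at most $j^*$. The strictly increasing sequence $j_r$ then never exceeds $j^*$, which is impossible. □

**THEOREM 1.** *Let $w$ be small. For any $d$, $\varepsilon$, $P$, $\mathbf A$ and $\mathbf G$ as in Section 3, and any $f\in\mathcal F(B)$, every run satisfies*

$$\|e_n\|\le B(1+w^2n/16)^{-c\theta(w)} .$$

**PROOF.** Take $B=1$, and consider only nonzero residuals. Put $\mathcal E_n=\|e_n\|^2\le1$ and $A_n=1+\sum_{k<n}\|g_k\|$. Divide the run into epochs, the first starting at 0. An epoch starting at $m$ ends, and the next begins, at the first $m'$ with $\mathcal E_{m'}<(1-\gamma)\mathcal E_m$.

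For $m\le n<m'$, Lemma 3 gives $(e_n,e_m)\ge\mathcal E_m/2$. Since $e_m=f-\sum_{k<m}g_k$, it follows from (2) that

$$\|g_n\|\ge\frac{w\,\mathcal E_m}{4A_m}. \tag{5}$$

So the epoch is finite. Write $\delta=1-\mathcal E_{m'}/\mathcal E_m>\gamma$. The squared step lengths in the epoch sum to $\delta\mathcal E_m$, so (5) gives $A_{m'}\le A_m(1+4\delta/w)$. Put $\kappa=\gamma/\log(1+4\gamma/w)$. By concavity of the logarithm,

$$\log\frac{A_{m'}}{A_m}\le\frac\delta\kappa\le\frac1\kappa\log\frac{\mathcal E_m}{\mathcal E_{m'}} .$$

Hence $A_m\le\mathcal E_m^{-1/\kappa}$ at the start of every epoch, and (5) yields $\|g_n\|\ge\frac w4\mathcal E_n^{1+1/\kappa}$ for all $n$.

With $p=1+2/\kappa$, this says that $\mathcal E_{n+1}\le\mathcal E_n(1-w^2\mathcal E_n^p/16)$. Therefore $\mathcal E_{n+1}^{-p}\ge\mathcal E_n^{-p}+w^2/16$, and

$$\|e_n\|\le(1+w^2n/16)^{-\kappa/(4+2\kappa)} .$$

For small $w$ we have $c_0\theta(w)\le\kappa\le1$. □

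## 5. Examples attaining the order of the exponent

We first construct a slow run without reference to geometry. A *model* consists of a finite or countable set $\Omega$ of *sites*, subsets $S_p\subset\Omega$, and subspaces $V_p\subset\ell_2(\Omega)$. Each $V_p$ is spanned by finitely many vectors with finite disjoint supports, and each of these supports lies in $S_p$ or in its complement. Let $\pi_p$ be the projection onto $V_p$, and put

$$\|u\|_p^2=\|u1_{S_p}\|^2+w\|u1_{\Omega\setminus S_p}\|^2,\qquad\rho(u,p)=\|\pi_pu\|_p/\|u\|_p .$$

**LEMMA 4.** *Let $w$ be small and $q=\lceil1/w\rceil$. There are a model indexed by the integers $p\ge-q$ and a vector $u_0$ such that, with $u_{n+1}=u_n-\pi_nu_n$:*

(a) *$\rho(u_n,n)>0$ and $\rho(u_n,p)\le\frac13\rho(u_n,n)$ for all $n\ge0$ and $p\ne n$;*

(b) *$u_0=\sum_{p=-q}^0v_p$, where $v_p\in V_p$ and $\sum\|v_p\|\le2w^{-1/2}$;*

(c) *for each site $\omega$, the set $\{p:\omega\notin S_p\}$ is a finite, possibly empty, interval of integers;*

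(d) *$\|u_n1_{\Omega_0}\|\ge\frac12\sqrt w\,(n+1)^{-C\theta(w)}$, where $\Omega_0=\bigcap_pS_p$.*

**PROOF.** Put

$$L=\lceil\tfrac12\log_2(1/w)\rceil,\qquad\lambda=L^{-1/2},\qquad b=\lfloor\sqrt L\rfloor,$$

and let $h$ be the integer power of 2 in $[w/\lambda,2w/\lambda)$. For small $w$ we have $b\ge2$ and $h\le2^{-L}\le\sqrt w\le\lambda$.

*The curve.* A *mode* is a pair of integers $(j,i)$ with $0\le j\le L$ and $i\ge0$; we call $j$ its level. Let $\chi(s)=\cos(\pi s/2)I(|s|<1)$. For $t\ge0$, define a vector indexed by modes by

$$z(t)_{(j,i)}=\mu_j\,\chi(2^jt-i),\qquad\mu_j=\mu_0\lambda2^{-j}\quad(j\ge1),$$

where $\mu_0>0$ is chosen so that $\sum_j\mu_j^2=1$. Then $3/4\le\mu_0^2\le1$. The level $j$ part of $z(t)$ has norm $\mu_j$, so $\|z(t)\|=1$. The speed of $z$ is $\frac\pi2\mu_0(1+L\lambda^2)^{1/2}<3$.

*Round* $k$ is the time interval $[kh,(k+1)h]$. Write $z_k=z(kh)$ and $kh=m_k+s_k$, with $m_k$ an integer and $0\le s_k<1$. We call $m_k$ the *stage* of the round. A mode is *active* in a round if its coordinate is nonzero at some time in that round. Each mode is active in finitely many consecutive rounds, which lie in at most two consecutive stages.

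With an absolute constant $K\geq1$ to be chosen, put

$$\xi_k=Kw\Big(\frac1\lambda+\frac{\sqrt b}{\lambda+s_k}\Big),\qquad r_0=1,\qquad r_{k+1}=\frac{r_k\,(z_k,z_{k+1})}{1+\xi_k^2}.$$

Given $K$, small $w$ ensures that $\xi_k\le\sqrt w$ and $r_k/2\le r_{k+1}\le r_k$. The vector $\Gamma_k=r_kz_k-r_{k+1}z_{k+1}$ satisfies

$$(z_{k+1},\Gamma_k)=r_{k+1}\xi_k^2 . \tag{6}$$

*The steps.* Work in $\ell_2(\text{modes})\otimes L_2[0,1)$, with further orthonormal vectors $\tau_0,\tau_1,\dots$ adjoined. In round $k$, cut $[0,1)$ into $b^{m_k}$ equal cells and assign one step to each, from left to right. Number all the steps consecutively from 0.

Put $x_0=\xi_0$. If step $n$ belongs to round $k$ and has cell $I_n=[y,y')$, define

$$x_{n+1}=r_{k+1}\xi_k|I_n|^{1/2},\qquad D_n=\Gamma_k\otimes1_{I_n}-x_{n+1}\tau_{n+1},\qquad V_n=\operatorname{span}\{\tau_n,D_n\},$$

$$u_n=r_{k+1}z_{k+1}\otimes1_{[0,y)}+r_kz_k\otimes1_{[y,1)}+x_n\tau_n .$$

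Then $u_n-u_{n+1}=x_n\tau_n+D_n$, and $u_{n+1}\perp V_n$ by (6). So $u_{n+1}=u_n-\pi_nu_n$. Each step advances one cell along the curve and leaves a multiple of $\tau_{n+1}$, which will attract the next step.

For $-q\le p<0$, let $V_p$ be spanned by $z_0\otimes1_{I_p}$, where these $I_p$ cut $[0,1)$ into $q$ equal cells. Then $u_0$ is a sum of vectors in $V_{-q},\dots,V_0$ whose norms total $\sqrt q+\xi_0$.

Only finitely many cells occur with any one mode. Take the intervals of their common refinement as the sites of that mode, and give each $\tau_n$ one site. For $n\ge0$, let the complement of $S_n$ consist of the site of $\tau_{n+1}$ and the sites of the modes active in the round of $n$. For $p<0$, let the complement of $S_p$ consist of the sites of the modes $(j,0)$. This is a model, and (c) holds.

*The intended score.* Fix a step $n$ in round $k$, and write $m=m_k$. We have

$$\tfrac12r_k\xi_kb^{-m/2}\le x_n\le r_k\sqrt w .$$

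Within a stage, the lower bound holds because $\xi_k$ decreases. At the first step of a stage $m\ge1$, it holds because $x_n\ge r_kKw\lambda^{-1}b^{-(m-1)/2}$ while $\xi_k\le2Kw\sqrt b/\lambda$.

Since $\|u_n\|_n^2\le wr_k^2+x_n^2\le2wr_k^2$ and $\|\pi_nu_n\|_n\ge x_n$,

$$\rho(u_n,n)\ge\frac K3\sqrt w\,b^{-m/2}\Big(\frac1\lambda+\frac{\sqrt b}{\lambda+s_k}\Big). \tag{7}$$

*The other scores.* For $p<0$ the score vanishes unless $m=0$, and then it is at most $2q^{-1/2}\le2\sqrt w$. For $p=n-1\ge0$ it vanishes.

Now let $p\ge0$ with $p\notin\{n-1,n\}$, and let $l$ be the round of $p$. Then $u_n$ is orthogonal to $\tau_p$ and $\tau_{p+1}$. The score vanishes unless $|m_l-m|\le1$, which we now assume. Put $\delta=|k-l|h<2$, and let $t$ be either $kh$ or $(k+1)h$. By (6) and the bound on the speed,

$$|(z(t),\Gamma_l)|\le r_{l+1}\xi_l^2+3(\delta+h)\|\Gamma_l\|\le4(\sqrt w+\delta)\,\|D_p\|\,|I_p|^{-1/2}.$$

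Because $D_p$ is supported outside $S_p$, this gives

$$\|\pi_pu_n\|_p\le4\sqrt w\,r_k\,b^{-m_l/2}(\sqrt w+\delta). \tag{8}$$

Let $Z_l(t)$ be the norm of $z(t)$ when the modes active in round $l$ have weight $w$ and all others have weight 1. Then $\|u_n\|_p\ge r_{k+1}\min_tZ_l(t)$, and always $Z_l(t)\ge\sqrt w$.

If $\delta>4\sqrt w$, choose $j$ with $\delta/8<2^{-j}\le\delta/4$. Then $1\le j\le L$ and $|t-lh|\ge2\cdot2^{-j}$. No mode of level $j$ which is nonzero at time $t$ is active in round $l$, so $Z_l(t)\ge\mu_j\ge c\lambda\delta$. In all cases, therefore,

$$\|u_n\|_p\ge c\,r_k\lambda(\sqrt w+\delta). \tag{9}$$

If $m_l=m-1$, the mode $(0,m+1)$ is also inactive in round $l$. Its coordinate is $\mu_0\sin(\pi(t-m)/2)\ge\mu_0s_k$. Since $\sqrt w+\delta\le3$, we may in this case replace $\lambda$ in (9) by $\lambda+s_k$.

It follows from (8) that

$$\rho(u_n,p)\le C\sqrt w\,b^{-m/2}\times\begin{cases}1/\lambda,&m_l\ge m,\\[2pt] \sqrt b/(\lambda+s_k),&m_l=m-1,\end{cases}$$

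where $C$ does not depend on $K$. In view of (7), we can fix $K$ so that $\rho(u_n,p)\le\frac16\rho(u_n,n)$ for all $p\ne n$.

*The loss.* We have $\log(r_k/r_{k+1})\le9h^2+\xi_k^2$. Also $b\le1/\lambda$ and $\sum_{i\ge0}(\lambda+ih)^{-2}\le2/(\lambda h)$. So the sum of $\log(r_k/r_{k+1})$ over the $1/h$ rounds of a stage is at most

$$9h+2K^2w^2\Big(\frac1{\lambda^2h}+\frac{2b}{\lambda h}\Big)\le Cw\sqrt L .$$

A step $n$ in stage $m\ge1$ has $n\ge b^{m-1}/h\ge b^m$. Thus $m\le\log(n+1)/\log b$ in every stage, and

$$\|u_n\|\ge r_{k+1}\ge e^{-C(m+1)w\sqrt L}\ge\tfrac12(n+1)^{-C\theta(w)} .$$

*Placing error in every slab.* Finally, adjoin a second copy of $\Omega$ and include it in every $S_p$. Replace $V_p$ by $V_p\oplus V_p$ and $u_n$ by $u_n\oplus\sqrt w\,u_n$. The recursion and (c) are preserved, and (b) and (d) hold. The numerator and denominator of each score are multiplied by factors between 1 and $\sqrt2$, so (a) holds as well. □

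**THEOREM 2.** *Let $w$ be small, $\varepsilon>0$ and $B=2w^{-1/2}$. There are a discrete measure $P$ with bounded support in $\mathbf R^2$, classes $\mathbf A$ and $\mathbf G$ as in Section 3, and $f\in\mathcal F(B)$ for which the run is unique, is exact, and satisfies*

$$\|e_nI(|x|<\varepsilon)\|\ge\tfrac14wB(n+1)^{-C\theta(w)}\qquad\text{for all }n\ge0 .$$

**PROOF.** Let $\mathbf A$ consist of unit vectors $a_p$, $p\ge-q$, with strictly increasing angles $\varphi_p\in(0,\pi/4)$. Put $\varphi_{-q-1}=0$. We place the sites of Lemma 4 at points $x_\omega$ of the plane.

Sites of $\Omega_0$ go in the open $\varepsilon$ ball. If the interval in (c) is $[p_1,p_2]$, place $x_\omega$ at the intersection of two tangents to the circle $|x|=\varepsilon$, touching at angles in $(\varphi_{p_1-1},\varphi_{p_1})$ and $(\varphi_{p_2},\varphi_{p_2+1})$. Then $|a_p^tx_\omega|<\varepsilon$ exactly when $\omega\in S_p$. Each point ranges over an open set. Choosing the points in turn and avoiding countably many lines, we make all the numbers $a_p^tx_\omega$ distinct.

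Give each point positive mass, and identify $\ell_2(\Omega)$ with $L_2(P)$ by rescaling coordinates. Let $G_p$ consist of the functions $g$ which vanish off $\{a_p^tx_\omega:\omega\in\Omega\}$ and satisfy $g(a_p^tx)\in V_p$. Put $\mathbf G=\bigcup G_p$. The space $G_p$ gives $V_p$ when paired with $a_p$, and gives $\{0\}$ when paired with any other direction in $\mathbf A$. Take $f=u_0$ and apply Lemma 4. □

To pass to Example 1, we must turn the projections $\pi_p$ into conditional expectations and prevent all other directions from doing better.

**LEMMA 5.** *Take a model with $\Omega$ finite and indices $1,\dots,d$, where $d\geq2$, and let $\eta,\varepsilon>0$. On some probability space there are a random site $\omega$, a random vector $X\in\mathbf R^d$ with bounded density and bounded support, and a linear isometry $\Phi$ of $\ell_2(\Omega)$ into $L_2$. Each $\Phi u$ is bounded, $\Phi(u1_S)=I(\omega\in S)\Phi u$ for $S\subset\Omega$, and the following hold.*

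(a) *$|X_k|<\varepsilon$ exactly when $\omega\in S_k$, and $|X|<\varepsilon$ when $\omega\in\bigcap S_k$.*

(b) *$\|E(\Phi u\mid X_k)-\Phi\pi_ku\|\le\eta\|u\|$ for all $u$ and $k$.*

(c) *Each unit vector $a$ has at least one of two properties:*

- (i) *$\|E(\Phi u\mid a^tX)\|\le\eta\|u\|$ for all $u$;*
- (ii) *for some $k$, $|a^tX|<\varepsilon$ exactly when $\omega\in S_k$, and $\|E(\Phi u-\Phi\pi_ku\mid a^tX)\|\le2\eta\|u\|$ for all $u$.*

**PROOF.** *Conditional expectations.* Let $\omega$ be uniform on $\Omega$. Let $Z$ be independent of it, with density proportional to $|z|^{-3}$ on $1\le|z|\le\Lambda$. Put

$$\Phi u=(|\Omega|/EZ^2)^{1/2}\,u(\omega)Z,\qquad\zeta_k=I(\omega\notin S_k).$$

Normalize the disjointly supported vectors spanning $V_k$. Let $Y_k$ record $\zeta_k$, which of these vectors $v$ (if any) is nonzero at $\omega$, and in that case the number $y=v(\omega)Z$.

If there is no such $v$, then $\Phi\pi_ku=0$, and $E(\Phi u\mid Y_k)=0$ by the symmetry of $Z$. Otherwise suppose that $\max|v|\le|y|\le\Lambda\min|v|$, the extremes being over the support of $v$. For such $y$ the joint density of $(\omega,y)$ is proportional to $v(\omega)^2|y|^{-3}$. So $\omega$ has conditional probabilities $v(\omega)^2$, and

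$$E(u(\omega)Z\mid Y_k)=(u,v)\,y=(\pi_ku)(\omega)Z .$$

The remaining values of $y$ form a $Y_k$-measurable event on which $|Z|$ is within a fixed factor of 1 or of $\Lambda$. This event carries a fraction $O(1/\log\Lambda)$ of $EZ^2$. By Jensen's inequality, $E(\Phi u\mid Y_k)-\Phi\pi_ku$ therefore tends to 0 in norm as $\Lambda\to\infty$, uniformly for $\|u\|\le1$.

Fix a large $\Lambda$, and round $y$ toward zero on a fine dyadic grid. By martingale convergence, the resulting finite-valued variables, again called $Y_k$, satisfy

$$\|E(\Phi u\mid Y_k)-\Phi\pi_ku\|\le\eta\|u\| . \tag{10}$$

The rounding is symmetric, so $E(\Phi u\mid Y_k)$ is odd in $Z$. Label the values of each $Y_k$ by elements of $\{0,\dots,Q-1\}$. Below, $C'$ may depend on everything chosen so far, but not on $a$ or on the large integer $M$.

*The predictors.* By dilation we may assume $\varepsilon=2d$. Put $M_i=2^iM$ for $1\le i\le M$. For each label $y$, define a density on $[0,1)$ by

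$$p_y(t)=Q\,I(\lfloor QM_it\rfloor\equiv y \bmod Q),\qquad\frac{i-1}M\le t<\frac iM .$$

Given $(\omega,Z)$, let $W_1,\dots,W_d$ be independent with densities $p_{Y_1},\dots,p_{Y_d}$, and put $X_k=2\varepsilon\zeta_k+W_k$. The density of $X$ is at most $Q^d$, and (a) holds. The variable $X_k$ determines $Y_k$ and is conditionally independent of $(\omega,Z)$ given $Y_k$. So (10) gives (b).

Write $p_y=1_{[0,1)}+\sum_i\psi_{i,y}$, with $\psi_{i,y}$ supported on the $i$th subinterval. Each $\psi_{i,y}$ has total variation at most $4QM_i/M$, and has a compactly supported primitive of $L_1$ norm at most $1/(MM_i)$. For Fourier transforms this gives

$$\sum_i|\hat\psi_{i,y}(s)|\le\frac1M\sum_i\min\Big(\frac{|s|}{M_i},\frac{4QM_i}{|s|}\Big)\le\frac{C'}M . \tag{11}$$

*An arbitrary direction.* Let $a_k$ now denote a coordinate of $a$ of largest modulus. Put $T=a^tX/a_k$ and $r=\max_{j\ne k}|a_j/a_k|\le1$. Condition on $(\omega,Z)$.

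Replace each $W_j$, $j\ne k$, by an independent uniform variable on $[0,1)$. By (11), the characteristic function of $T$ changes by at most $C'|\hat p_{Y_k}|/M$. By Plancherel's theorem and boundedness of the supports, its density changes by at most $C'/M$ in $L_1$.

After the replacement, the law $\nu$ of $T-X_k$ depends only on $\omega$ and is supported in $[-C'r,C'r]$. If $r>0$, it has as a convolution factor a uniform law on an interval of length $r$. The bounds on the variation and the primitive give, respectively,

$$\|\psi_{i,y}*\nu-\psi_{i,y}\|_{L_1}\le\frac{C'rM_i}M,\qquad\|\psi_{i,y}*\nu\|_{L_1}\le\frac2{rM_iM}.$$

Use the first bound when $rM_i\le1$ and the second otherwise, and sum the two geometric series. The original conditional density of $T$ is then within $C'/M$ in $L_1$ of

$$(1_{[0,1)}*\nu)(t-2\varepsilon\zeta_k)+\sum_{i:\,rM_i\le1}\psi_{i,Y_k}(t-2\varepsilon\zeta_k). \tag{12}$$

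The first term depends only on $\omega$. The second depends only on $Y_k$, and is absent if $r>1/M_1$.

Let $\|u\|\le1$. Take $F=\Phi u$ if $r>1/M_1$, and $F=\Phi u-E(\Phi u\mid Y_k)$ otherwise. In both cases $|F|\le C'$, and $E(F\mid\omega)=0$ because $F$ is odd in $Z$. In the second case also $E(F\mid Y_k)=0$. So the product of $F$ with (12) has mean zero for each $t$. It follows that $E|E(F\mid T)|\le C'/M$, and hence $\|E(F\mid T)\|^2\le C'/M$.

For large $M$, this gives (i) in the first case. In the second case, together with (10), it gives the inequality in (ii). In that case $|a^tX|$ is also within $C'/M$ of $X_k$, while $X_k$ stays at distance at least 1 from $\varepsilon$. So the two slabs agree. □

**THEOREM 3.** *Let $w$ be small, $\varepsilon>0$, $N\ge1$, $d=N+\lceil1/w\rceil$ and $B=2w^{-1/2}$. In the setting of Example 1, there are a distribution $P$ on $\mathbf R^d$ with bounded density and bounded support, and $f\in\mathcal F(B)$, such that exact runs exist and every exact run satisfies*

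$$\|e_nI(|x|<\varepsilon)\|\ge\tfrac18wB(n+1)^{-C\theta(w)},\qquad0\le n\le N .$$

**PROOF.** In Lemma 4, keep the indices $-q\le p<N$ and the finitely many sites supporting the corresponding spaces. Apply Lemma 5, numbering the coordinates by these indices. Let $P$ be the law of $X$, and put

$$f(X)=\sum_{p=-q}^0E(\Phi v_p\mid X_p).$$

Then $f$ is bounded, $f\in\mathcal F(B)$ and $\|f(X)-\Phi u_0\|\le\eta B$.

Write $\Pi_a=E(\,\cdot\mid a^tX)$. To see that exact runs exist, let $\varphi$ be the density of $X$, and let $R_a$ take an integrable function to its marginal in the variable $a^tx$. Such a marginal is continuous in $a$ as an element of $L_1(\mathbf R)$. For a bounded residual $e$, the quantities $\|\Pi_ae\|_a^2$ and $\|e\|_a^2$ are integrals of $(R_a(e\varphi))^2/R_a\varphi$ and $R_a(e^2\varphi)$ against a fixed bounded weight. Since $x^2/y$ is Lipschitz on the cone $|x|\le\|e\|_\infty y$, the score is continuous in $a$ and attains its maximum. The next residual is again bounded.

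Now let $\eta\to0$, taking an arbitrary exact run for each $\eta$. We show by induction that $e_n=\Phi u_n+o(1)$ in $L_2$ for $n\le N$. Suppose this holds for some $n<N$.

By Lemma 5(a) and (b), the coordinate direction $n$ has score $\rho(u_n,n)+o(1)$. Directions with property (i) have score $o(1)$, uniformly. So for small $\eta$ the chosen direction $a$ has property (ii) with some index $p$, and

$$\Pi_ae_n=\Pi_a\Phi\pi_pu_n+o(1),\qquad\|e_n\|_a=\|u_n\|_p+o(1),\qquad\|\Phi\pi_pu_n\|_a=\|\pi_pu_n\|_p .$$

Since $\Pi_a$ is an orthogonal projection for $\|\cdot\|_a$, the score of $a$ is at most $\rho(u_n,p)+o(1)$. Exactness and Lemma 4(a) force $p=n$ and

$$\|\Pi_a\Phi\pi_nu_n\|_a\ge\|\Phi\pi_nu_n\|_a-o(1).$$

By Pythagoras' theorem, $\Pi_ae_n=\Phi\pi_nu_n+o(1)$, which completes the induction.

For small enough $\eta$, the result follows from Lemma 4(d) and Lemma 5(a). □

## 6. Conclusions

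Let $\alpha(w)$ be the supremum of the exponents $\alpha$ for which exact pure local PPR satisfies $\|e_n\|\le K(w,\alpha)Bn^{-\alpha}$ in all dimensions, for all $P$ and all $f\in\mathcal F(B)$. Theorems 1 and 3 show that, for small $w$,

$$c\,\frac{w\sqrt{\log(1/w)}}{\log\log(1/w)}\le\alpha(w)\le C\,\frac{w\sqrt{\log(1/w)}}{\log\log(1/w)} .$$

The same bounds hold if only the error in the $\varepsilon$ ball is counted. Thus, if relaxation is dropped from the theorem of [5], no positive exponent is valid for all $w$.

These results concern the order of $\alpha(w)$ as $w\to0$. They do not determine it at a moderate weight such as the value $1/4$ mentioned in [5]. The densities in Theorem 3 oscillate rapidly, and their dimension grows with $N$. We do not know whether the exponent also degenerates for Example 1 with the uniform distribution on a ball of fixed dimension, or for the sigmoidal networks of Example 2.
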